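# DIMENSION-FREE RATES FOR ROBUST DEEP LEARNING ARE LOGARITHMIC UNDER POLYNOMIAL STRONG MIXING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ReLU networks with bounded Frobenius norms, trained with a Lipschitz loss on $n$ independent observations, have excess risk polynomially small in $n$ at any input dimension and width. We determine how much of this guarantee survives when the data are stationary and strongly mixing at a polynomial rate. At any fixed depth, the minimax excess risk, in the worst case over input dimensions and 1-Lipschitz losses, is $(\log n)^{-2+o(1)}$. The lower bound holds for every estimator, with bounded data of dimension $O(\log^2 n)$ whose maximal correlations decay at any prescribed polynomial rate. Empirical risk minimization attains the rate under a moment bound of any order $p>1$ on the covariates and no assumption on the noise. For the absolute, Huber, Barron and squared losses we also prove polylogarithmic lower bounds, although we do not determine their exact exponents.

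## 1 INTRODUCTION

Training data are often collected over time, so a theory of robust learning has to account for dependence as well as heavy tails. For independent data, Anonymous (2027) shows that empirical risk minimization over norm-constrained networks, with any Lipschitz loss, has excess risk of order $n^{-(p-1)/p}$. The result requires a $p$-th moment of the covariates, $p\in(1,2]$, and nothing of the noise. Its constant does not involve the dimension or the width.

That paper leaves dependent data open. An extension looks plausible, because its bound on the Rademacher complexity (Proposition 5 there) only needs identically distributed covariates. We show that under polynomial strong mixing an extension exists, but its best possible rate is logarithmic. We make three contributions.

1. *A lower bound for all estimators.* For ReLU networks and a suitable Lipschitz loss, no estimator can guarantee excess risk of smaller order than $(\log n)^{-2}$. This holds for bounded, stationary, $\rho$-mixing data at any polynomial mixing rate, in dimension $O(\log^2 n)$.
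2. *A matching upper bound.* At fixed depth, empirical risk minimization attains $(\log n)^{-2}$ up to a power of $\log\log n$. This holds for every Lipschitz loss, under polynomial $\alpha$-mixing and a covariate moment of order $p>1$.
3. *Standard losses.* Convexity or smoothness of the loss does not restore a polynomial rate. In the setting of item 1, the lower bound is $(\log n)^{-3}$ for the absolute loss and $(\log n)^{-6}$ for the Huber, Barron and squared losses.

**Literature comparison.** Under $\beta$-mixing, coupling with independent blocks carries uniform convergence and Rademacher bounds over to dependent data, with polynomial rates (Yu, 1994; Mohri & Rostamizadeh, 2008). Do et al. (2023) obtain norm-based network bounds under $\varphi$-mixing. Deb & Mukherjee (2024) use bracketing entropy under $\beta$-mixing, alone or together with $\rho$-mixing. Our results show that $\alpha$- or $\rho$-mixing cannot replace these assumptions in dimension-free bounds. Kengne & Wade (2024) study robust deep learning under strong mixing, with rates that depend on the input dimension. Adams & Nobel (2010) prove uniform convergence for VC classes under ergodicity alone, without a rate. We know of no published work that determines the dimension-free rate for networks under polynomial strong mixing.

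Several ideas in our proofs come from elsewhere. The lower bound uses angles between projections, as in Kassabov (2011), and a light-cone reordering of projections, as in Aharonov et al. (2009). Its count of $\log n$ scales with $\log n$ bits each parallels the generator of Nisan (1992).

The upper bound uses online learning with a delay, following Agarwal & Duchi (2013) and Abélès et al. (2024). Their conversions require more than $\alpha$-mixing. We instead iterate the conversion, using each round to reduce a factorization norm (Linial & Shraibman, 2009). Embedding nonlinear predictors in a Hilbert space by polynomial approximation follows Shalev-Shwartz et al. (2011) and Goel et al. (2017). Our allocation of degrees across accuracy levels is modeled on multilevel Monte Carlo and its quantum version (Giles, 2008; An et al., 2021).

## 2 Setup

**Data and mixing.** We observe $z_1,\dots,z_n$ from a strictly stationary sequence $z_t=(y_t,x_t)$, $t\in\mathbb Z$, with real responses and covariates in a Euclidean space. We write $P$ for the marginal law and $P_n$ for the empirical measure.

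Consider the past $\sigma(z_t:t\le0)$ and the future $\sigma(z_t:t\ge k)$. The coefficient $\alpha(k)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over past events $A$ and future events $B$. The coefficient $\rho(k)$ is the supremum of the correlations between square-integrable functions of the past and of the future. For a fixed $a>0$, our two conditions are

$$\alpha(k)\le k^{-a}\quad\text{for all }k\ge1,\tag{SM}$$

$$\rho(k)\le k^{-a}\quad\text{for all }k\ge1.\tag{MC}$$

Since $\alpha(k)\le\rho(k)$, (MC) implies (SM). The lower bounds hold under the stronger condition and the upper bound under the weaker one.

**Neural networks.** For $\ell\ge1$, let $\mathcal F_\ell$ consist of the functions

$$f(x)=\Theta^\ell\sigma_\ell\big(\Theta^{\ell-1}\cdots\sigma_1(\Theta^0x)\big),\qquad \max_j\|\Theta^j\|_F\le1,$$

of arbitrary widths. The activations $\sigma_j$ are fixed, 1-Lipschitz, positively homogeneous and applied coordinatewise. This is the class of Anonymous (2027) with its constants normalized to one.

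**Loss and excess risk.** A loss $h:\mathbb R\to\mathbb R$ satisfies (LIP) if it is 1-Lipschitz and $h(0)=0$. The excess risk of a function $g$ over a class $\mathcal F$ is

$$\mathcal E(g):=\sup_{f\in\mathcal F}P\big[h(y-g(x))-h(y-f(x))\big].$$

An *estimator* $\hat g$ is any measurable, possibly randomized, map from samples to functions. It need not take values in $\mathcal F$. We write $\hat f$ for a measurable empirical-risk minimizer over $\mathcal F$, assuming that the minimum is attained.

## 3 Main Results

### 3.1 A lower bound for Lipschitz losses

**Theorem 1 (Logarithmic lower bound).** *Let $a>0$, $\ell\ge1$, and $\mathcal F=\mathcal F_\ell$ with ReLU activations. There are $c,C,n_0>0$, depending only on $a$, with the following property. For every $n\ge n_0$, there are an input dimension at most $C\log^2n$ and a loss satisfying (LIP) such that every estimator $\hat g$ obeys*

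$$\mathbb P\left(\mathcal E(\hat g)\ge\frac{c}{\log^2n}\right)\ge\frac17$$

*for some stationary sequence with (MC), $\|x_t\|_2\le1$ and $|y_t|\le1$.*

*If the predictions of $\hat g$ on the unit ball lie in $[-1,1]$ and the requirement $|y_t|\le1$ is dropped, then one loss serves for all $n$.*

For these sequences, the Rademacher complexity of $\mathcal F$ is still $O(\sqrt{\ell/n})$ (Golowich et al., 2020). It therefore no longer controls the excess risk of any procedure.

### 3.2 Robust deep learning under strong mixing

**Theorem 2 (Oracle inequality).** *Let $a>0$, $p>1$ and $\emptyset\ne\mathcal F\subset\mathcal F_\ell$. Assume (LIP), (SM) and $\mathbb E\|x_1\|_2^p\le1$. Then, for all $n\ge3$,*

$$\mathbb E\,\mathcal E(\hat f)\le C\,\frac{(\log\log n)^{2\ell+3}}{\log^2n},$$

*where $C$ depends only on $a$, $p$ and $\ell$.*

By Markov's inequality, the bound divided by $t$ holds with probability at least $1-t$. As in the independent case, the dimension, the widths and the noise distribution play no role. The moment order $p$, which sets the rate for independent data, now affects only the constant.

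### 3.3 A mixing sequence that stays in a hyperplane

Our lower bounds rest on one example. Here $\mathbb F_2$ is the field with two elements, and hyperplanes are linear.

**Proposition 1 (Hidden hyperplane).** *Let $a>0$ and $n\ge n_0(a)$. There is an integer $d\in[\log^2n,\,C(a)\log^2n]$, and there are laws $\mathbb Q$ and $\mathbb Q_H$ of stationary sequences $(Z_t)$ in $\mathbb F_2^{d+1}$, one for each hyperplane $H$, such that:*

1. *all of them satisfy $\rho(k)\le\max\{k,n\}^{-a}$ for every $k\ge1$;*
2. *$Z_t$ is uniform on $\mathbb F_2^{d+1}\setminus\{0\}$ under $\mathbb Q$, and uniform on $H\setminus\{0\}$ under $\mathbb Q_H$;*
3. *for every event $A$ determined by $Z_1,\dots,Z_n$, the probability $\mathbb Q(A)$ is at least half the average of $\mathbb Q_H(A)$ over $H$.*

Under $\mathbb Q$, the entire past and the entire future have maximal correlation at most $n^{-a}$. Nevertheless, with probability at least $1/2$, the whole sample lies in a hyperplane. A learner cannot tell whether this linear relation holds in the population or only in the sample.

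### 3.4 The norm-reduction principle

For a kernel $K(v,z)$, we write $\gamma_2(K)\le\Gamma$ if $K(v,z)=\langle w_v,\Phi(z)\rangle$ in some finite-dimensional Euclidean space, with $\|w_v\|\le\Gamma$, $\|\Phi(z)\|\le1$ and $\Phi$ measurable. The next bound remains useful when $\Gamma$ grows faster than any power of $n$.

**Proposition 2 (Norm reduction).** *Let $g_1,\dots,g_N$, $N\ge2$, take values in $[-1,1]$, and suppose that the kernel $g_v(z)$ has $\gamma_2\le\Gamma$. Let $L,k\ge1$ and $R\ge2$ be integers, and let $\eta>0$ satisfy $\eta^2\ge8\alpha(L)$. Then*

$$\mathbb E\max_v\,(P_n-P)g_v\le k\left(4\eta+8\sqrt{\frac{\log N}{R}}\right)+4\Gamma\eta^k+\frac{2R^kL}{n}.$$

Under (SM), with $R$ polylogarithmic in $n$, we can afford $\log\Gamma$ of order $\log^2n/\log\log n$. It remains to approximate networks within this budget. Composing one polynomial approximation per layer would need a degree of order $\varepsilon^{-(\ell+1)}$ for accuracy $\varepsilon$. The following result keeps the exponent of $1/\varepsilon$ equal to one at every depth.

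**Proposition 3 (Factorization of networks).** *Let $\chi$ be a measurable map into the unit ball of the input space. Let $\phi_z(t)$ be jointly measurable and 1-Lipschitz in $t$, with $\phi_z(0)=0$. For every integer $J\ge1$, the kernel $(f,z)\mapsto\phi_z(f(\chi(z)))$, $f\in\mathcal F_\ell$, is uniformly within $2^{-J}$ of a kernel with*

$$\gamma_2\le\exp\big(A_\ell J^{2\ell+2}2^J\big),$$

*where $A_\ell$ depends only on $\ell$.*

## 4 Standard Robust Losses

The loss in Theorem 1 oscillates. For the losses used in practice, a hidden layer can supply the oscillation instead.

**Theorem 3 (Monotone losses).** *Let $a>0$, $\ell\ge1$, and $\mathcal F=\mathcal F_\ell$ with ReLU activations. Let $h$ be continuous, even and nondecreasing on $[0,\infty)$. Suppose that $h(t)/|t|^r$ has a finite positive limit at zero for some $r\ge1$. There are $c,C,n_0>0$, depending only on $a$ and $h$, with the following property. For every $n\ge n_0$, in some input dimension at most $C\log^2n$, every estimator $\hat g$ obeys*

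$$\mathbb P\left(\mathcal E(\hat g)\ge\frac{c}{(\log n)^{3r}}\right)\ge\frac17$$

*for some stationary sequence with (MC), $\|x_t\|_2\le1$ and $|y_t|\le1$.*

The absolute loss has $r=1$. The Huber, Charbonnier, Cauchy and squared losses have $r=2$, as does the whole Barron family. The proof only uses networks of width $O(\log n)$.

**Surrogate training.** Theorem 3 also covers the target losses $|t|^r$, and it allows any estimator. Hence no choice of surrogate or truncation level extends the polynomial rate in Theorem 4 of Anonymous (2027) to data satisfying (MC).

## 5 Optimality and limits

Fix $a>0$, $p>1$, $\ell\ge1$, and let $\mathcal F=\mathcal F_\ell$ with ReLU activations. Theorems 1 and 2 give

$$\sup_{h,\ \text{dimension}}\ \inf_{\hat g}\ \sup_{(z_t)}\ \mathbb E\max\{\mathcal E(\hat g),0\}=(\log n)^{-2+o(1)}.$$

Here $h$ ranges over losses with (LIP), and $(z_t)$ over stationary sequences with $\mathbb E\|x_1\|_2^p\le1$ and (SM). The same holds with (MC) in place of (SM). Accuracy $\varepsilon$ thus takes $\exp(\varepsilon^{-1/2+o(1)})$ observations in the worst case.

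Three limits should be noted. First, the two bounds differ by a power of $\log\log n$. Second, the exponent 2 is sharp over the class of Lipschitz losses, but we only locate it in $[2,3]$ for the absolute loss and in $[2,6]$ for the Huber loss. Third, the hard sequence and its dimension depend on $n$, so faster rates in a fixed dimension are not excluded.

## 6 Conclusion

Under polynomial strong mixing, empirical risk minimization over fixed-depth networks with a Lipschitz loss keeps a guarantee that is free of the dimension, the width and the noise. Its worst-case rate becomes $(\log n)^{-2+o(1)}$, and no estimator improves this exponent. The exact exponents for the absolute and Huber losses remain open.

## A Proofs

### A.1 Proof of Proposition 1

Fix integers $D\ge3$ and $s\ge1$. A *flag* is a chain of subspaces $0=V_0\subset V_1\subset\dots\subset V_D=\mathbb F_2^D$ with $\dim V_j=j$. Give each level $j\in\{1,\dots,D-1\}$ an independent Poisson clock of rate

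$$\lambda_j:=s\,e^{2-j/s}.$$

When clock $j$ rings, redraw $V_j$ uniformly among the three subspaces strictly between $V_{j-1}$ and $V_{j+1}$. Each update preserves the uniform law on flags. Let $(F_t)_{t\in\mathbb R}$ be the resulting stationary chain. For integer $t$, let $Z_t$ be the nonzero vector of $V_1$ at time $t$.

In this subsection, functions of a flag carry the $L_2$ norm of the uniform law. Updating level $j$ acts on them as an orthogonal projection $\Pi_j$, the conditional expectation given the other levels. The projections $\Pi_i$ and $\Pi_j$ commute when $|i-j|\ge2$. Put $Q_j:=I-\Pi_j$ and $\theta:=2\sqrt2/3$, and note that $1-\theta>1/18$.

**Lemma 1 (One update).** *If $|i-j|=1$, then $\|Q_j\Pi_i\psi\|\le\|Q_j\psi\|+\frac\theta2\|Q_i\psi\|$ for every $\psi$.*

*Proof.* Given the other levels, $V_i$ and $V_j$ form a uniform incident point–line pair of the Fano plane. Its incidence matrix $A$ satisfies $AA^\top=2I+\mathbf 1\mathbf 1^\top$. The nonzero singular values of $\Pi_j\Pi_i$ are those of $A/3$, namely $1$ and $\sqrt2/3=\theta/2$.

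Decompose the space as in Theorem 4. On each two-dimensional block, the ranges of $\Pi_i$ and $\Pi_j$ meet at an angle with cosine $\theta/2$, and so do those of $Q_i$ and $Q_j$. Let $S$ be the projection onto the intersection of the ranges of $Q_i$ and $Q_j$. It vanishes on the two-dimensional blocks and equals $Q_jQ_i$ on the others. Thus $\|Q_jQ_i-S\|\le\theta/2$. Since $SQ_i=S$,

$$Q_j\Pi_i\psi=(Q_j-S)\psi-(Q_jQ_i-S)Q_i\psi.$$

Finally, $\|(Q_j-S)\psi\|\le\|Q_j\psi\|$. □

For a finite word $w=(j_1,\dots,j_m)$ of levels, write $\Pi_w:=\Pi_{j_m}\cdots\Pi_{j_1}$. Consider a particle on $\{1,\dots,D-1\}$ that reads $w$ from left to right. When the current letter equals its position, it steps up with probability $\theta/2$, steps down with probability $\theta/2$, and dies otherwise. It also dies on leaving $\{1,\dots,D-1\}$. Let $q_i(w)$ be its survival probability when started at $i$.

**Lemma 2 (Many updates).** *If $\psi$ has mean zero, then $\|\Pi_w\psi\|\le18\,\|\psi\|\sum_iq_i(w)$.*

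*Proof.* Let $e(\psi)$ be the row vector with entries $\|Q_j\psi\|$, and let $K_i$ be the substochastic transition matrix of the particle on reading the letter $i$. Lemma 1, the commutation relations and $Q_i\Pi_i=0$ give $e(\Pi_i\psi)\le e(\psi)K_i$ entrywise. Hence

$$\|e(\Pi_w\psi)\|_1\le\|\psi\|\sum_iq_i(w).$$

The same entrywise inequality gives, for every $\varphi$,

$$(1-\theta)\|\varphi-\Pi_i\varphi\|\le\|e(\varphi)\|_1-\|e(\Pi_i\varphi)\|_1.$$

Any two flags arise from two orderings of one basis, so they are connected by changes of single levels. Only constants are therefore fixed by every $\Pi_i$. Applying the projections cyclically to a mean-zero $\varphi$ thus drives it to zero, and telescoping the last display yields $\|\varphi\|\le18\|e(\varphi)\|_1$. Take $\varphi=\Pi_w\psi$. □

**Lemma 3 (Maximal correlation).** *For all $k\ge1$, the sequence $(Z_t)$ satisfies*

$$\rho(k)\le133\,D^{3/2}\exp\left(-\frac{s}{144}-\frac{\lambda_{D-1}(k-1)}{18}\right).$$

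*Proof. Step 1: reordering the updates.* Put $T_1:=1$. For $j\le D-2$, let $T_{j+1}$ be the first ring of clock $j$ after $T_j$. Call a ring of clock $j$ *early* if it falls in $(0,T_j)$, and *late* if it falls after $T_j$. The early rings, in time order, form an almost surely finite word $W$.

Let $M_z$ denote multiplication by the indicator of $V_1=\{0,z\}$. It commutes with $\Pi_j$ for $j\ge2$. Given the clocks $\omega$, we compute

$$\mathbb E\big[\psi(F_0)\mathbf 1\{Z_1=z_1,\dots,Z_m=z_m\}\mid\omega\big]$$

by applying to $\psi$ the projections and the operators $M_{z_t}$ in time order, and then taking the mean. Further projections preserve the mean, so we may include all rings up to time $\max\{m,T_{D-1}\}$.

An early ring of clock $j$ commutes with every observation and every late ring that precedes it. Indeed, if an observation precedes it, then $T_j>1$, so $j\ge2$. If a late ring of clock $i$ precedes it, then $i<j$ and that ring occurs no earlier than $T_{i+1}$. Thus $T_j>T_{i+1}$, so $j\ge i+2$.

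We may therefore apply all early rings first. Writing $\mathbb E'_\omega$ for the chain that starts uniformly and uses only the late rings, we obtain

$$\mathbb E[\psi(F_0)G\mid\omega]=\mathbb E'_\omega[(\Pi_W\psi)(F_0)\,G]$$

for every function $G$ of $Z_1,\dots,Z_m$. The case $\psi=1$, applied to $G^2$, shows that $\mathbb E'_\omega G^2=\mathbb E[G^2\mid\omega]$.

Now let $\psi$ have mean zero. Two applications of Cauchy–Schwarz, the bound $\|\Pi_W\psi\|\le\|\psi\|$ and Lemma 2 give

$$\big(\mathbb E[\psi(F_0)G]\big)^2\le\mathbb E\|\Pi_W\psi\|^2\;\mathbb EG^2\le18\,\|\psi\|^2\,\mathbb EG^2\sum_i\mathbb E\,q_i(W).\tag{1}$$

By density, (1) holds for all square-integrable functions $G$ of $(Z_t)_{t\ge1}$.

*Step 2: survival of the particle.* Let $X_t$ be the particle started at $i$ and driven by all rings after time $0$. Let $Y_t:=\max\{j:T_j\le t\}$, with $Y_t=0$ for $t<1$. The particle driven by $W$ agrees with $X$ until $X_t\le Y_t$, and stays frozen afterwards. So $\mathbb E\,q_i(W)$ is the probability that $X$ is still alive when it meets $Y$.

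Suppose first that the particle is alive at time $1$ with $X_1\le s$. Either it stayed in $[1,2s]$, where it dies at rate at least $s/18$, or it survived at least $s$ steps. This has probability at most $e^{-s/18}+\theta^s\le2e^{-s/18}$.

Otherwise, a surviving particle has $X_1-Y_1\ge s$. After time $1$, the gap $X-Y$ changes only when clock $X$ or clock $Y$ rings, and then by one. To reach zero, it must undergo at least $s$ such events starting from a gap in $[1,s]$. At each of them, conditionally on the history, the ring belongs to clock $X$ with probability

$$\frac{\lambda_X}{\lambda_X+\lambda_Y}\ge\frac1{1+e}>\frac14.$$

Each of these events therefore kills the particle with conditional probability at least $1/72$. Altogether, $\mathbb E\,q_i(W)\le3e^{-s/72}$. By (1), the maximal correlation between $F_0$ and $(Z_t)_{t\ge1}$ is at most $\sqrt{54D}\,e^{-s/144}$.

*Step 3: longer lags.* Let $U$ be a centered square-integrable function of $(Z_t)_{t\le0}$, and put $\psi_0(F_0):=\mathbb E[U\mid F_0]$. Then $\mathbb E[U\mid F_{k-1}]=\psi(F_{k-1})$, where $\psi=\mathbb E\,\Pi_w\psi_0$ and $w$ is the word of all rings in $(0,k-1]$. A particle driven by $w$ dies at rate at least $\lambda_{D-1}/18$. Lemma 2 gives

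$$\|\psi\|\le18D\,e^{-\lambda_{D-1}(k-1)/18}\,(\mathbb EU^2)^{1/2}.$$

The Markov property and Step 2, shifted to time $k-1$, finish the proof, since $18\sqrt{54}<133$. □

*Proof of Proposition 1.* Choose

$$s:=\lceil144(a+1)\log n\rceil,\qquad d:=\lceil s(2+\log(2ns))\rceil.$$

Then $d$ has the stated size, and $1/(6n)\le\lambda_d\le1/(2n)$. Let $\mathbb Q$ be the law constructed above with $D=d+1$. Let $\mathbb Q_H$ be the law constructed with $D=d$ inside $H$. Item 2 holds by symmetry. For all these laws, Lemma 3 gives

$$\rho(k)\le133\,(d+1)^{3/2}\,n^{-a-1}e^{-(k-1)/(108n)}.$$

Since $\max\{k,n\}^ae^{-(k-1)/(108n)}\le C(a)\,n^a$, item 1 follows for large $n$.

Under $\mathbb Q$, clock $d$ is silent on $[0,n]$ with probability at least $e^{-1/2}>1/2$, independently of $F_0$ and the other clocks. Given this event and $V_d=H$ at time $0$, the sample is distributed as under $\mathbb Q_H$. As $V_d$ is a uniform hyperplane, item 3 follows. □

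### A.2 Proofs of Theorems 1 and 3

Write $Z_t=(u_t,b_t)\in\{0,1\}^d\times\{0,1\}$, and take inner products over the reals. For nonzero $v\in\{0,1\}^d$, let $\mathbb Q_v$ be the law attached to the hyperplane $\{b\equiv\langle v,u\rangle \bmod 2\}$. Put $\mathbb Q_0:=\mathbb Q$.

Fix $\delta\in(0,1]$ and an injective map $\iota$ from $\{0,1\}^d$ into a unit ball. The data are

$$x_t:=\iota(u_t),\qquad y_t:=\delta\,b_t\,\xi_t,$$

where the $\xi_t$ are i.i.d. Bernoulli$(2/3)$ variables independent of $(Z_t)$. Integrating out the $\xi_t$ preserves covariances between past and future and does not increase variances. The data therefore satisfy (MC) under every $\mathbb Q_v$.

For a nonnegative loss $h$, define

$$\Lambda_\pi(t):=\pi h(\delta-t)+(1-\pi)h(-t),\qquad \kappa:=\inf(\Lambda_{1/3}+\Lambda_{2/3})-\inf\Lambda_{1/3}-\inf\Lambda_{2/3}.$$

Let $\mathcal E_v$ be the excess risk under $\mathbb Q_v$. Let $\mathcal B_v(g)$ be the risk of $g$ under $\mathbb Q_v$ minus the infimum of the risk over all functions.

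**Lemma 4 (Testing).** *Suppose that for every $v\in\{0,1\}^d$ some $f_v\in\mathcal F$ has $\mathcal B_v(f_v)\le\kappa/8$. Then, for every estimator $\hat g$, some $v$ satisfies $\mathbb Q_v(\mathcal E_v(\hat g)\ge\kappa/8)\ge1/7$.*

*Proof.* Fix $v\ne0$. There are $2^{d-1}$ points $u$ with $\langle v,u\rangle$ odd, and each has probability at least $2^{-d}$ under both $\mathbb Q_0$ and $\mathbb Q_v$. At such a point, the conditional risk is $\Lambda_{1/3}$ under $\mathbb Q_0$ and $\Lambda_{2/3}$ under $\mathbb Q_v$. Every function $g$ therefore satisfies $\mathcal B_0(g)+\mathcal B_v(g)\ge\kappa/2$, and so

$$\mathcal E_0(g)+\mathcal E_v(g)\ge\kappa/4.$$

Suppose that the conclusion fails for all $v\ne0$. Then the event $\{\mathcal E_0(\hat g)\ge\kappa/8\}$ has probability above $6/7$ under each of these laws. They account for at least a third of all hyperplanes. Item 3 of Proposition 1 remains valid after adding independent randomness, so the event has $\mathbb Q_0$-probability at least $\frac12\cdot\frac13\cdot\frac67=\frac17$. □

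The networks $f_v$ below have one hidden layer and are nonnegative on the data. Appending ReLU layers of width one and weight one places them in $\mathcal F_\ell$ without changing their values there.

*Proof of Theorem 1.* Choose $\delta=2^{-m}\in(1/(2d),1/d]$, and set

$$\iota(u):=u/\sqrt d,\qquad h(t):=\operatorname{dist}(t,2\delta\mathbb Z).$$

Since $h(\delta-t)=\delta-h(t)$, we have $\Lambda_\pi=\pi\delta+(1-2\pi)h$ and $\kappa=\delta/3$.

The function $f_v(x):=\langle\delta\sqrt d\,v,x\rangle_+$ has weight norm at most one, and it equals $\delta\langle v,u\rangle$ on the data. For $v\ne0$, it minimizes the conditional risk at every $u$, so $\mathcal B_v(f_v)=0$. The function $f_0=0$ is optimal under $\mathbb Q_0$ except at $u=0$, so $\mathcal B_0(f_0)\le2^{-d}\delta\le\kappa/8$. Lemma 4 applies with $\kappa/8\ge1/(48d)$, which proves the first claim.

For the second claim, define

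$$h^\circ(t):=\operatorname{dist}(t,2^{1-j}\mathbb Z)\quad\text{for }4j\le|t|\le4j+4,\quad j=0,1,\dots$$

This loss satisfies (LIP) and does not depend on $n$. For $y\in\{0,\delta\}$ and $t\in[-1,1]$, we have $h^\circ(y+4m+2-t)=h(y-t)$. All networks in $\mathcal F$ map the unit ball into $[-1,1]$. Adding $4m+2$ to the responses thus reduces the second claim to the first. □

*Proof of Theorem 3.* By monotonicity of $h$, the infima defining $\kappa$ are attained in $[0,\delta]$. Let $t_1,t_2\in[0,\delta]$ minimize $\Lambda_{1/3}$ and $\Lambda_{2/3}$, respectively.

Let $\kappa_r\le1$ be the value of $\kappa$ for the loss $|t|^r$ and $\delta=1$. It is positive, because in that case $\Lambda_{1/3}$ and $\Lambda_{2/3}$ have unique minimizers on opposite sides of $1/2$. As $\delta\to0$, the ratio $h(\delta t)/h(\delta)$ converges to $|t|^r$ uniformly on $[-1,1]$. Hence $\kappa\ge\kappa_rh(\delta)/2$ for small $\delta$. Set

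$$B:=\frac3{\sqrt{\kappa_r}},\qquad\delta:=\frac1{12Bd^{3/2}},\qquad\iota(u):=\frac{(u,\sqrt d)}{\sqrt{2d}}.$$

Fix $v\ne0$. Take the integers of $[0,d]$ within $B\sqrt d$ of $\|v\|_1/2$, and add one on the left if needed so that the smallest is even. This gives a set $I$ of $m\le3B\sqrt d$ consecutive integers. Let $\varphi$ interpolate $k\bmod2$ linearly on $I$ and be constant on either side. Then $0\le\varphi\le1$ and

$$\varphi(t)=\sum_{k\in I}c_k(t-k)_+,\qquad|c_k|\le2.$$

We have $\langle v,u\rangle-k=\langle w_k,\iota(u)\rangle$ for $w_k:=\sqrt{2d}\,(v,-k/\sqrt d)$, and $\|w_k\|\le2d$. Use the rows $w_k/(2d\sqrt m)$ in the first layer and the weights $c_k/(2\sqrt m)$ in the second. Both layers have Frobenius norm at most one, and the output is $\varphi(\langle v,u\rangle)/(4dm)$. Since $t_2\le\delta\le1/(4dm)$, some $f_v\in\mathcal F$ equals $t_2\,\varphi(\langle v,u\rangle)$ on the data.

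This function minimizes the conditional risk under $\mathbb Q_v$ whenever $\langle v,u\rangle\in I$. By Chebyshev's inequality, with a factor two for conditioning on $u\ne0$, the remaining points have probability at most $1/(2B^2)$. The conditional risk there is at most $h(\delta)$. For large $n$, therefore,

$$\mathcal B_v(f_v)\le\kappa_rh(\delta)/18\le\kappa/8.$$

The last coordinate of $\iota(u)$ is $1/\sqrt2$, so some $f_0\in\mathcal F$ equals $t_1$ on the data. It is optimal under $\mathbb Q_0$ except at $u=0$. Thus $\mathcal B_0(f_0)\le2^{-d}h(\delta)\le\kappa/8$ for large $n$. Lemma 4 applies, and $h(\delta)$ is of order $d^{-3r/2}$, that is, of order $(\log n)^{-3r}$. □

### A.3 Proof of Proposition 2

Write $g_v=\langle w_v,\Phi\rangle$, and let $\mathcal K$ be the convex hull of the $w_v$. For $c\in\mathcal K$ and $r>0$, put $\mathcal K(c,r):=\{w\in\mathcal K:\|w-c\|\le r\}$. Define

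$$u(m,r):=\sup_{c\in\mathcal K}\ \mathbb E\max_{w\in\mathcal K(c,r)}\big\langle w,(P_m-P)\Phi\big\rangle.$$

All these inner products lie in $[-2,2]$. Moreover, $u(m,r)\le2r$, because $(P_m-P)\Phi$ is centered and has norm at most two. We claim that for $m\ge L$,

$$u(Rm,r)\le u(m,\eta r)+4\eta+8\sqrt{\log N/R}.\tag{2}$$

Fix $c\in\mathcal K$. Split $\{1,\dots,Rm\}$ into $R$ consecutive blocks of length $m$, and let $\Delta_i$ be the centered average of $\Phi$ over block $i$. The probability vectors $\pi$ with $\sum_v\pi_vw_v\in\mathcal K(c,r)$ form a nonempty closed convex set. Apply Theorem 6 on this set, with gains $(\langle w_v,\Delta_i\rangle)_v$, separately to the odd and to the even blocks. This produces $b_i\in\mathcal K(c,r)$, depending only on $\Delta_1,\dots,\Delta_{i-2}$, such that

$$\max_{w\in\mathcal K(c,r)}\sum_{i=1}^R\langle w,\Delta_i\rangle\le\sum_{i=1}^R\langle b_i,\Delta_i\rangle+8\sqrt{R\log N}.\tag{3}$$

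Put $b_i':=\mathbb E[b_i\mid\Delta_i]$ and $c_i:=\mathbb Eb_i$. Both lie in $\mathcal K$. Let $e_i$ be the unit vector in the direction of $b_i'-c_i$, or zero if this difference vanishes. It is a function of $\Delta_i$, and a full block separates $\Delta_i$ from the data used by $b_i$. Theorem 5, applied to $b_i-c$ and $e_i$, gives

$$\mathbb E\|b_i'-c_i\|=\mathbb E\langle b_i-c_i,e_i\rangle\le8\alpha(L)\,r\le\eta^2r.$$

By Markov's inequality, $b_i'\in\mathcal K(c_i,\eta r)$ outside an event of probability at most $\eta$. The center $c_i$ is deterministic, so stationarity yields

$$\mathbb E\langle b_i,\Delta_i\rangle=\mathbb E\langle b_i',\Delta_i\rangle\le u(m,\eta r)+4\eta.$$

Taking expectations in (3) and dividing by $R$ proves (2).

Now $\mathcal K(c,2\Gamma)=\mathcal K$. Apply (2) $k$ times starting from $r=2\Gamma$, and finish with $u(L,2\Gamma\eta^k)\le4\Gamma\eta^k$. For a sample of length $R^kL$, this gives the asserted bound without its last term. For general $n$, split the sample into pieces of that length. The remainder contributes at most $2R^kL/n$. □

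### A.4 Proof of Proposition 3

Let $\mathcal G_0$ be the class of linear functions of norm at most one. Let $\mathcal G_j$ consist of the finite sums $\sum_ic_i\sigma_j(g_i)$ with $g_i\in\mathcal G_{j-1}$ and $\sum_i|c_i|\le1$. All these functions are 1-Lipschitz and vanish at zero.

We have $\mathcal F_\ell\subset\mathcal G_\ell$. Indeed, by induction on $j$, a row $\vartheta$ of $\Theta^j$ computes a function in $\|\vartheta\|\mathcal G_j$. The induction step uses homogeneity and the bound $\sum_i|\vartheta_i|\,\|\Theta^{j-1}_i\|\le\|\vartheta\|$, where $\Theta^{j-1}_i$ is the $i$-th row.

Direct sums and tensor products show that bounds on $\gamma_2$ add under sums and multiply under pointwise products. A function of $z$ alone has $\gamma_2$ at most its supremum norm.

For $A\ge1$ and $q\ge0$, say that a kernel $K$ with values in $[-1,1]$ has *type* $(A,q)$ if, for every $J\ge1$, there is a kernel $K_J$ with

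$$|K-K_J|\le2^{-J},\qquad\gamma_2(K_J)\le\exp(AJ^q2^J).$$

**Lemma 5 (Composition).** *If $K$ has type $(A,q)$ and $\phi_z$ is as in Proposition 3, then $\phi_z(K)$ has type $(C_qA,q+2)$, where $C_q$ depends only on $q$.*

*Proof.* Fix $J$, put $K_0:=0$, and define $S_j:=2^j(K_j-K_{j-1})/3$ for $1\le j\le J+1$. Then $|S_j|\le1$ and

$$\gamma_2(S_j)\le\Gamma_j:=\exp(2Aj^q2^j).$$

On the cube $[-1,1]^{J+1}$, consider

$$F_z(t):=\phi_z\Big(3\sum_{j=1}^{J+1}2^{-j}t_j\Big).$$

This function is bounded by three and is $3\cdot2^{-j}$-Lipschitz in $t_j$. Also, $F_z(S_1,\dots,S_{J+1})=\phi_z(K_{J+1})$ is within $2^{-J-1}$ of $\phi_z(K)$.

Apply the operator of Theorem 7 in each variable $t_j$, with degree

$$m_j:=\lceil6C_0(J+1)2^{J-j}\rceil\le7C_0(J+1)2^{J-j}.$$

These operators are contractions in the supremum norm. The resulting polynomial $\Psi_z$ is therefore bounded by three on the cube, and telescoping gives

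$$|\Psi_z-F_z|\le\sum_j3\cdot2^{-j}C_0/m_j\le2^{-J-1}.$$

So $\Psi_z(S_1,\dots,S_{J+1})$ is within $2^{-J}$ of $\phi_z(K)$.

Expand $\Psi_z$ in products of Chebyshev polynomials $T_k$. By their integral formula, the coefficients are measurable in $z$ and bounded by $3\cdot2^{J+1}$. The recurrence $T_{k+1}(t)=2tT_k(t)-T_{k-1}(t)$ gives $\gamma_2(T_k(S_j))\le(3\Gamma_j)^k$. Hence

$$\gamma_2\big(\Psi_z(S_1,\dots,S_{J+1})\big)\le3\prod_j\Big(2\sum_{k=0}^{m_j}(3\Gamma_j)^k\Big)\le3\prod_j(9\Gamma_j)^{m_j}.$$

Each of the $J+1$ factors has logarithm at most a universal constant times $A(J+1)^{q+1}2^J$. This proves the lemma. □

*Proof of Proposition 3.* The kernel $(g,z)\mapsto g(\chi(z))$ on $\mathcal G_0$ has $\gamma_2\le1$, and hence type $(1,0)$. Taking absolutely convex combinations in the first argument preserves the type. Apply Lemma 5 once for each of the $\ell$ activations, and once more for $\phi_z$. □

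### A.5 Proof of Theorem 2

We need a crude covering bound, which follows from Maurey's sampling argument.

**Lemma 6 (Covering).** *Let $\zeta\in(0,1)$. On the unit ball of a subspace of dimension at most $m$, every $\mathcal F\subset\mathcal F_\ell$ contains a uniform $\zeta$-net of size $N$ with $\log N\le(2m/\zeta)^{C_\ell}$.*

*Proof.* Let $N_j(\zeta)$ be the uniform covering number of $\mathcal G_j$ on this ball. Then $N_0(\zeta)\le(3/\zeta)^m$.

Every $g\in\mathcal G_j$ is the mean of a random function $\pm\sigma_j(G)$ with $G\in\mathcal G_{j-1}$. Take $q:=\lceil4m\zeta^{-2}\log(3/\zeta)\rceil$ independent copies, and fix a $\zeta$-net of the ball with at most $(3/\zeta)^m$ points. By Hoeffding's inequality and a union bound, with positive probability the average of the copies is within $\zeta$ of $g$ at all these points. It is then within $3\zeta$ of $g$ on the ball.

Replacing each $G$ by an element of a cover gives $N_j(4\zeta)\le(2N_{j-1}(\zeta))^q$. Iterate this bound $\ell$ times. Moving the centers into $\mathcal F$ at most doubles the radius. □

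*Proof of Theorem 2.* Put $g_f(z):=h(y-f(x))-h(y)$, so that $|g_f(z)|\le\|x\|$. Since $\hat f$ minimizes $P_ng_f$,

$$\mathbb E\,\mathcal E(\hat f)\le2\,\mathbb E\sup_{f\in\mathcal F}|(P_n-P)g_f|.$$

The expected supremum is at most two, so we may assume that $n$ is large. We may also assume that $a\le1/2$. Constants below depend only on $a$, $p$ and $\ell$. Set

$$\varepsilon:=(\log n)^{-2},\qquad M:=\varepsilon^{-1/(p-1)},\qquad\zeta:=\varepsilon/M,\qquad m:=\lceil\zeta^{-2}\rceil.$$

We modify the functions $g_f$ in four steps and record the change in the expected supremum.

*Step 1: truncation.* Put $\bar x:=x/\|x\|$ and

$$\phi_z(t):=\frac{h(y-\|x\|t)-h(y)}{\|x\|},$$

both understood as zero when $x=0$. The function $\phi_z$ is 1-Lipschitz and vanishes at zero. By homogeneity, $g_f(z)=\|x\|\,\phi_z(f(\bar x))$. Replacing the leading factor by $\nu(x):=\|x\|\mathbf 1\{\|x\|\le M\}$ costs at most $2M^{1-p}=2\varepsilon$.

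*Step 2: projection.* Let $\Sigma:=P[\bar x\bar x^\top]$ and $\Sigma_n:=P_n[\bar x\bar x^\top]$. Let $U$ project onto $m$ leading eigenvectors of $\Sigma$, with $U=I$ if the dimension is smaller. Every network satisfies

$$|f(\bar x)-f(U\bar x)|\le\|\Theta^0(I-U)\bar x\|.$$

Since $\operatorname{tr}\Sigma\le1$ and $\|\Theta^0\|_F\le1$, the square of the right-hand side has $P$-mean at most $1/m$ and $P_n$-mean at most $1/m+\|\Sigma_n-\Sigma\|_F$. By Theorem 5,

$$\mathbb E\|\Sigma_n-\Sigma\|_F^2\le\frac1n\Big(1+16\sum_{k=1}^{n-1}k^{-a}\Big)\le33n^{-a}.$$

Replacing $f(\bar x)$ by $f(U\bar x)$ therefore costs at most $M(2\zeta+3n^{-a/4})=O(\varepsilon)$.

*Step 3: a finite class.* By Lemma 6, $\mathcal F$ contains a $\zeta$-net $f_1,\dots,f_N$ on the unit ball of the range of $U$, with $\log(2N)\le(\log n)^C$. Restricting to this net costs at most $2M\zeta=2\varepsilon$.

*Step 4: factorization.* Apply Proposition 3 with $\chi(z)=U\bar x$ and an integer $J$ chosen below. It gives a kernel $K_J$ with $|K_J|\le2$ and

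$$\gamma_2(K_J)\le\Gamma:=\exp(A_\ell J^{2\ell+2}2^J).$$

Replacing $\phi_z(f_v(U\bar x))$ by $K_J(f_v,z)$ costs at most $2^{1-J}P\nu\le2^{1-J}$. This error involves the first moment of the covariates and not the truncation level $M$.

*Conclusion.* The $2N$ functions $\pm\nu(x)K_J(f_v,z)/(2M)$ take values in $[-1,1]$ and have $\gamma_2\le\Gamma$. Apply Proposition 2 with

$$L:=\lceil n^{1/4}\rceil,\quad\eta:=n^{-a/10},\quad R:=\big\lceil\zeta^{-2}(\log n)^2\log(2N)\big\rceil,\quad k:=\Big\lfloor\frac{\log n}{4\log R}\Big\rfloor.$$

For large $n$, we have $\eta^2\ge8\alpha(L)$, $1\le k\le\log n$ and $R^kL\le2\sqrt n$. All terms in Proposition 2 other than $4\Gamma\eta^k$ are thus $O(\zeta)$. Since $\log R=O(\log\log n)$, there is $c_1>0$ with

$$\eta^k\le\exp\big(-2c_1\log^2n/\log\log n\big).$$

Let $J$ be the largest integer for which $\log\Gamma\le c_1\log^2n/\log\log n$. Then $\Gamma\eta^k=O(\zeta)$ as well. Multiplying by $2M$ and adding the four costs gives

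$$\mathbb E\sup_{f\in\mathcal F}|(P_n-P)g_f|\le C\varepsilon+2^{1-J}.$$

Finally, $J=O(\log\log n)$, and the maximality of $J$ gives

$$2^{-J}\le\frac{2A_\ell(J+1)^{2\ell+2}\log\log n}{c_1\log^2n}\le C\,\frac{(\log\log n)^{2\ell+3}}{\log^2n}.\qquad\square$$

## B Classical Results

**Theorem 4 (Jordan's lemma).** *Given two orthogonal projections on a finite-dimensional Euclidean space, the space is an orthogonal sum of common invariant subspaces of dimension one or two. On each two-dimensional block, both projections have rank one, and the cosine of the angle between their ranges is a singular value of their product lying in $(0,1)$.*

**Theorem 5 (Covariance inequality; cf. Dehling & Philipp (1982)).** *Let $X$ and $Y$ take values in the unit ball of a Euclidean space. If $X$ is a function of $(z_t)_{t\le0}$ and $Y$ is a function of $(z_t)_{t\ge k}$, then*

$$|\mathbb E\langle X,Y\rangle-\langle\mathbb EX,\mathbb EY\rangle|\le8\alpha(k).$$

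For scalar variables, this is Ibragimov's inequality, with constant $4$. For finitely valued vectors, apply Grothendieck's inequality, whose constant is below $2$ (Krivine, 1979), to the matrix with entries $\mathbb P(X=x,Y=y)-\mathbb P(X=x)\mathbb P(Y=y)$. The general case follows by approximation.

**Theorem 6 (Entropy-regularized leader; Theorem 2.11 in Shalev-Shwartz (2012)).** *Let $S$ be a nonempty closed convex subset of the probability simplex in $\mathbb R^N$, $N\ge2$, and let $T\ge1$. There is a measurable rule choosing $\pi_i\in S$ from $G_1,\dots,G_{i-1}$ such that, for all $G_1,\dots,G_T\in[-2,2]^N$,*

$$\max_{\pi\in S}\sum_{i=1}^T\langle\pi-\pi_i,G_i\rangle\le4\sqrt{T\log N}.$$

**Theorem 7 (Jackson's theorem; Chapter 7 of DeVore & Lorentz (1993)).** *There is a universal $C_0\ge1$ with the following property. For every $m\ge1$, some positive linear operator $\mathcal J_m$ from $C[-1,1]$ to the polynomials of degree at most $m$ preserves constants and satisfies*

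$$\|\mathcal J_mF-F\|_\infty\le C_0\operatorname{Lip}(F)/m$$

*for all Lipschitz $F$. It is obtained by convolving $F(\cos t)$ with the Jackson kernel.*
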